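# The Cost of Coverage: Sharp Bounds for Prediction Sets under Continuous Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2024) estimate the importance weight under continuous target shift at a polynomial rate, and leave uncertainty quantification open. We determine how short a prediction set with finite-sample marginal coverage can be, given $n$ labeled source points and $m$ unlabeled target points. We require coverage whenever the densities lie between known positive bounds and the $k$-th $y$-derivative of the unknown $p(x|y)$ obeys a known bound. At every interior model satisfying a two-sided margin condition, we find the least possible excess length over the oracle set, up to constant factors. It is governed by the adjoint of the target shift integral equation. If that equation is approximately solvable to order exactly $\beta\in(0,1)$, the answer is $m^{-\beta}+n^{-\kappa}$, where the explicit exponent $\kappa<\beta$ has an elbow at $\beta=1/(2k-1)$. The excess length can decay arbitrarily slowly, even at models that satisfy all the model assumptions of Kim et al. and have no shift at all.

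## 1 Introduction

Consider features $x\in[0,1]^p$ and a continuous label $y\in[0,1]$. Under target shift, the source and target populations share $p(x|y)$, while their label densities $p_s(y)$ and $p_t(y)$ may differ. The ReTaSA method of Kim et al. (2024) recovers $\omega=p_t(y)/p_s(y)$ from an ill-posed integral equation. Its error bound is polynomial under smoothness, completeness and a source condition on $\omega-1$. That paper closes by asking how to quantify the uncertainty of the resulting predictions.

A natural goal is a set that contains a new target label with probability at least $1-a$ and is almost as short as the best such set. One might expect a polynomial rate for the weight to give a polynomial rate for the length. It does not, and we identify the correct rate.

**Related Work.** Weighted conformal prediction is valid when the weight is known (Tibshirani et al., 2019). For finitely many classes, Podkopaev and Ramdas (2021) plug in estimated weights, while Si et al. (2024) and Li et al. (2026) obtain finite-sample guarantees from confidence regions for the weights. For continuous labels, Yi et al. (2025) and Lee et al. (2026) use estimated weights, and Choi (2026) studies sensitivity over a family of tilts. Liu and Guo (2026) give finite-sample rates for the weight itself. When $p(x|y)$ is known, the problem becomes one of empirical Bayes intervals (Armstrong et al., 2022; Kim and Sen, 2026; Xie, 2026). We know of no earlier matching bounds on length for a continuous label with unknown $p(x|y)$.

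We borrow several ideas.

- The oracle set is the usual level set (Sadinle et al., 2019), and local calibration follows Lei and Wasserman (2014).
- Armstrong et al. (2022) certify average coverage through estimable moments. Adjoint equations govern linear functionals in inverse problems (Severini and Tripathi, 2012; Bennett et al., 2023).
- Quadratic statistics are used to control bias in adaptive confidence sets (Robins and van der Vaart, 2006).
- The lower bound uses duality in the spirit of Donoho (1994), a constrained risk argument in the spirit of Brown and Low (1996), and two perturbations with shared random signs, as in Robins et al. (2009).

**Our Contributions.** Coverage is always required over the bounded, smooth class (2) below. The length bounds hold at interior models satisfying a margin condition.

1. We characterize the least excess length at each such model, for all $n$ and $m$, up to constants (Theorem 1). No completeness or source condition is needed.
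2. For an adjoint equation of order exactly $\beta\in(0,1)$, the rate is $m^{-\beta}+n^{-\kappa(\beta)}$, where
$$
\kappa(\beta)=\begin{cases}\dfrac{4k\beta}{4k+1+(2k+1)\beta},&\beta<\dfrac1{2k-1},\\[2ex] \dfrac{2k\beta}{2k+1+\beta},&\beta\ge\dfrac1{2k-1}.\end{cases}\tag{1}
$$
Since $\kappa(\beta)<\beta$, the cost of not knowing $p(x|y)$ dominates whenever $m\gtrsim n$. One data-driven procedure attains this rate uniformly over sufficiently smooth models with sufficiently regular weights (Theorem 3).
3. We construct identifiable models with $\omega\equiv1$ that realize each of these rates, and others where the rate is arbitrarily slow (Proposition 2).

## 2 The Coverage Integral Equation and Regularization

Write $K(x,y)=p(x|y)$, $\pi=p_s(y)$ and $q=p_t(y)$. A model is a triple $P=(K,\pi,q)$. We observe $n$ pairs from $K\pi$ and, independently, $m$ points from $q_X=\int Kq\,dy$. Norms and inner products are those of Lebesgue $L^2$ unless marked otherwise.

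Fix $a\in(0,1)$, an integer $k\ge1$, $L>0$ and $\Lambda>1$. Let $\mathcal M$ consist of the models for which $K,\partial_yK,\dots,\partial_y^kK$ are continuous on $[0,1]^{p+1}$ and
$$
\Lambda^{-1}\le K,\pi,q\le\Lambda,\qquad \sup_y\|\partial_y^kK(\cdot,y)\|\le L.\tag{2}
$$

**Operator Notations.** As in Kim et al., $T\varphi=\mathbb E_s\{\varphi(y)|x\}$ and $T^*\psi=\mathbb E_s\{\psi(x)|y\}=\int K\psi\,dx$. We let both act on constants too. We also put $S\delta=\int K\delta\,dy$, so that $\langle S\delta,\psi\rangle=\langle\delta,T^*\psi\rangle$.

**Validity.** A possibly randomized procedure $\widehat{\mathcal C}$ is *valid* if $\mathbb P\{Y\notin\widehat{\mathcal C}(X)\}\le a$ for every $P\in\mathcal M$. The probability is over the data and a new pair $(X,Y)\sim Kq$.

Call a model *ReTaSA-regular* if $T$ is injective, the densities $p_s(x,y)$, $p_s(x)$ and $p_t(x)$ are $C^k$, and $\omega-1$ lies in the range of every power of $T^*T$. Such a model in $\mathcal M$ satisfies Condition 1 and Assumptions 1–3 of Kim et al., with any source exponent. Restricting attention to these models does not weaken the coverage requirement.

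**Proposition 1.** *A procedure with miscoverage at most $a$ at every ReTaSA-regular model in $\mathcal M$ is valid.*

**The Oracle.** Let $s=Kq/q_X$ be the target density of $y$ given $x$, and put
$$F_y(u)=\int 1\{s(x,y)<u\}K(x,y)\,dx.$$
Suppose $\int F_y(s^*)q(y)\,dy=a$ for some $s^*>0$. Then $\mathcal C^*(x)=\{y:s(x,y)\ge s^*\}$ has the least expected length among sets with miscoverage at most $a$ at $P$; see (10). Define
$$
\mathcal E(\widehat{\mathcal C},P)=\mathbb E|\widehat{\mathcal C}(X)|-\mathbb E|\mathcal C^*(X)|,\qquad 
\mathcal E^*_{n,m}(P)=\inf_{\widehat{\mathcal C}\text{ valid}}\mathcal E(\widehat{\mathcal C},P).
$$
The infimum includes procedures designed specifically for $P$, provided they remain valid on $\mathcal M$.

**Ill-posedness & Regularization.** The oracle misses the label $y$ with conditional probability $a^*(y)=F_y(s^*)$. Suppose a constant $c$ and a function $\psi$ solve
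$$
c+T^*\psi=a^*.\tag{3}
$$
Under any label density, the miscoverage of $\mathcal C^*$ is then $c+\mathbb E_t\psi(X)$, which unlabeled data can estimate. Equation (3) is ill-posed and often has no solution. Let $H$ be the Huber loss, equal to $z^2/2$ for $|z|\le1$ and to $|z|-1/2$ otherwise. Put
$$
\mathcal A(R)=\min_{c\in\mathbb R,\ \|\psi\|\le R}\int H(a^*-c-T^*\psi)\,dy.\tag{4}
$$
The minimum exists by convexity and weak compactness. Finally, define
$$
h_1(R)=(R/n)^{\frac1{k+1}},\qquad h_2(R)=(R/n^2)^{\frac1{3k+1}},\qquad \Delta_n(R)=R\min\{h_1(R),h_2(R)\}^k,
$$
$$
\Gamma_{n,m}(P)=n^{-\frac k{k+1}}+\inf_{R\ge0}\Big\{\mathcal A(R)+\frac{R^2}m+\Delta_n(R)\Big\}.\tag{5}
$$

## 3 Construction of the Prediction Set

The procedure takes three *pilots*, chosen independently of the data:

- a score $\hat s(x,y)$, intended to approximate $s$;
- a function $\psi\in L^2$, intended to solve (3) approximately;
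- a guess $f\in L^2$ of $g=T^*\psi$.

Choose $R\ge\max(1,\|\psi\|)$. Variant 1 uses $h=h_1(R)$ and Variant 2 uses $h=h_2(R)$. Set
$$\Delta=Rh^k,\qquad \tau^2=n^{-k/(k+1)},\qquad v=\Delta+\|\psi\|^2/m+\tau^2.$$
Let $C_0=C_0(k,L,\Lambda,a)\ge1$ be a sufficiently large constant. If $C_0v>1$, return $[0,1]$. Otherwise form three source folds of size $n'=\lfloor n/3\rfloor$. Folds 1 and 2 use bandwidth $h$, and fold 3 uses bandwidth $n^{-1/(k+1)}$. Both bandwidths lie in $[n^{-1/2},1]$.

**Interpolation Weights.** For a fold with bandwidth $h$, cut $[0,1]$ into $J=\lceil1/h\rceil$ equal cells, and each cell into $2k$ equal slots. Put $N=\lceil n'/(4kJ\Lambda)\rceil$. If some slot has fewer than $N$ labels, return $[0,1]$. By Chernoff's bound, this has probability at most $Cne^{-c\sqrt n}$.

Otherwise, using the labels only, form $N$ disjoint $k$-tuples in each cell, with one point from each odd-numbered slot. For $y$ in the cell, let $w_i(y)$ be $1/N$ times the Lagrange basis polynomial of $Y_i$ within its tuple. All other weights are zero. With $W=k(2k)^{k-1}$, the separation of the nodes and Taylor's formula give
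$$
\sum_iw_i=1,\quad \sum_i|w_i|\le W,\quad \max_i|w_i|\le\frac C{nh},\quad \Big\|\sum_iw_iK(\cdot,Y_i)-K(\cdot,y)\Big\|\le WLh^k.\tag{6}
$$

**Step 1: a conservative estimate of $g$.** For $l=1,2$, let $\hat g_l(y)=\sum_iw_i(y)\psi(X_i)$, summing over fold $l$. Put $b=WL\Delta$ and $\hat Q=\langle\hat g_1-f,\hat g_2-f\rangle$. Define
$$
\hat g=\hat g_1-b\quad\text{(Variant 1)},\qquad \hat g=f-\Lambda(4b+\hat Q/b)\quad\text{(Variant 2)}.
$$
Variant 1 estimates $g$ near every label. Variant 2 keeps the guess and charges for its estimated squared error.

**Step 2: a level for each label.** Let $\bar\psi$ be the mean of $\psi$ over the target sample. Set
$$
\hat a=a+\hat g-\bar\psi,\qquad D=\Lambda\int\hat a_-\,dy,\qquad \lambda=(1-2D/a)_+(1-C_0v),\qquad \tilde a=\lambda\hat a_+ .
$$

**Step 3: calibration.** Draw independent variables $V,V_i$ uniform on $[0,1]$ and $\xi$ uniform on $[-1,1]$. Exclude $y$ from $\widehat{\mathcal C}(x)$ exactly when $\tilde a(y)\ge\tau$ and
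$$
\sum_{i\in\text{fold }3}w_i(y)\,1\{(\hat s(X_i,y),V_i)\le(\hat s(x,y),V)\}\le\tilde a(y)+\tau\xi ,
$$
where pairs are ordered lexicographically.

## 4 Theoretical Analysis

Two assumptions are imposed on the model at which length is evaluated. Neither is needed for coverage. All proofs are in the supplementary materials.

**Assumption 1.** The model satisfies (2) with some $L'<L$ and $\Lambda'<\Lambda$ in place of $L$ and $\Lambda$.

**Assumption 2.** The threshold $s^*$ exists, and there are $c_1,c_2,u_0>0$ such that
$$c_1|u|\le|F_y(s^*+u)-F_y(s^*)|\le c_2|u|\qquad\text{for all }y\text{ and }|u|\le u_0.$$

**Remark 1.** Assumption 2 holds if, given each label, the score has a density bounded above and below near $s^*$, uniformly in the label. It implies $c_1u_0\le a^*\le1-c_1u_0$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $P,k,L,\Lambda,a$, such that for all $n\ge3$ and $m\ge1$,*
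$$c\,\Gamma_{n,m}(P)\le\mathcal E^*_{n,m}(P)\le C\,\Gamma_{n,m}(P).$$

The upper bound uses pilots tailored to $P$. The next theorem covers arbitrary pilots.

**Theorem 2.** *Both variants are valid for all pilots. Suppose $P\in\mathcal M$ satisfies Assumption 2 and $|\hat s(x,y)-s(x,y)|\le\zeta(y)$. Put $\Xi=\Delta$ for Variant 1 and $\Xi=\Delta+\|f-T^*\psi\|^2/\Delta$ for Variant 2. Then*
$$
\mathcal E(\widehat{\mathcal C},P)\le C\Big\{\|\zeta\|^2+\min_c\int H(a^*-c-T^*\psi)+v+\Xi\Big\},
$$
*where $C$ depends only on $k,L,\Lambda,a,c_1,c_2,u_0$.*

We say that (3) has *order* $\beta\in(0,1)$ if, for some $B$,
$$
\mathcal A(R)\le BR^{-2\beta/(1-\beta)}\quad\text{for all }R\ge1.\tag{7}
$$
It has *order exactly* $\beta$ if the reverse inequality also holds, with another positive constant. A sufficient condition for (7) is that $a^*-\mathbb E_sa^*$ lies in the range of $(T^*T)^{\beta/2}$. This is the source condition of Kim et al., placed on $a^*$ instead of $\omega$.

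**Corollary 1.** *Under Assumptions 1 and 2, order $\beta$ gives $\mathcal E^*_{n,m}\lesssim m^{-\beta}+n^{-\kappa(\beta)}$, and order exactly $\beta$ gives $\mathcal E^*_{n,m}\asymp m^{-\beta}+n^{-\kappa(\beta)}$. If (3) has an $L^2$ solution and $a^*$ is not a.e. constant, then $\mathcal E^*_{n,m}\asymp m^{-1}+n^{-k/(k+1)}$.*

**Remark 2.** The terms in $n$ persist however large $m$ is. The alternatives behind them have exactly the same target feature law as $P$. Variant 1 attains the rate above the elbow in (1), and Variant 2 attains it below.

**Remark 3.** A bound $L$ cannot be dispensed with. If coverage is required for every $L$, the excess length under Assumptions 1 and 2 is bounded away from zero uniformly in $n$ and $m$ (Section C).

The pilots can be learned. Let $\hat K$ and $\hat q$ be a conditional density and a density with values in $[\Lambda^{-1},\Lambda]$, fitted on independent data. For example, $\hat q$ may be built from the ReTaSA weights. Compute the score $\hat s$, its $a$-quantile $\hat s^*$ and the curve $\hat a^*$ in the fitted model. Let $\psi$ solve the fitted version of (4) with radius $R'\le R$, and put $f=\int\hat K\psi\,dx$.

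**Corollary 2.** *Let $P\in\mathcal M$ satisfy Assumption 2, and write $\epsilon=\|\hat K-K\|_\infty$ and $\epsilon'=\|\hat q-q\|$. For Variant 2, suppose also that $\epsilon\le h^k$. Conditionally on the fit,*
$$
\mathcal E(\widehat{\mathcal C},P)\le C\{\mathcal A(R')+R'^2/m+Rh^k+n^{-k/(k+1)}+\epsilon'^2+R^2\epsilon^2\}.
$$

If $T$ is injective, $T^*$ has dense range, so $\mathcal A(R)\to0$. Variant 1 with consistent fits and slowly growing $R=R'$ then has finite-sample coverage and asymptotically oracle length.

For a uniform statement, let $\mathcal P(\beta,j)$ consist of the models that satisfy Assumptions 1 and 2 and (7) with fixed constants, together with
$$\|K\pi\|_{C^j}\le B,\qquad \omega-1=(T^*T)^jw\ \text{ for some }\|w\|\le B.$$

**Theorem 3.** *Let $\beta\in(0,1)$ and let the integer $j$ be sufficiently large in terms of $k,p,\beta$. Then, for $n\ge6$ and $m\ge2$,*
$$
\inf_{\widehat{\mathcal C}\text{ valid}}\ \sup_{P\in\mathcal P(\beta,j)}\mathcal E(\widehat{\mathcal C},P)\lesssim m^{-\beta}+n^{-\kappa(\beta)}.
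$$
*The reverse inequality holds if the constants defining the class are loose enough to admit the model of Proposition 2(a).*

## 5 Examples

Let $B_\ell$ be the Bernoulli polynomial of degree $\ell\ge\max(k,2)$. Take a nonincreasing sequence $0<\lambda_i\le i^{-\ell-3}$ and small $\vartheta,\varepsilon>0$. Consider
$$
K=1+\vartheta\cos2\pi(x_1-y)+\varepsilon\sum_{i\ge2}\lambda_i\cos2\pi i(x_1-y),\qquad p_s(y)=p_t(y)=1+\varepsilon B_\ell(y).
$$

**Proposition 2.** *For suitably small $\vartheta$ and $\varepsilon$, these models are ReTaSA-regular and satisfy Assumptions 1 and 2.*

*(a) For every $\beta\in(0,1)$ and $j$, one of them has a $C^j$ joint density and order exactly $\beta$.*

*(b) For every positive sequence $t_n\to0$, one of them has $\inf_m\mathcal E^*_{n,m}(P)/t_n\to\infty$.*

Here $\omega\equiv1$, so the source condition of Kim et al. holds with every exponent. Their model assumptions therefore imply no rate at all for the length of valid prediction sets.

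## 6 Discussions

Estimating the weight and certifying coverage are different inverse problems. The first depends on the regularity of $\omega$, and the second on that of $a^*$.

Our results have several limits. Coverage is averaged over the calibration data, and we do not treat training-conditional coverage. Assumption 2 excludes labels that the oracle always or never covers. Proposition 1 uses the fact that the source condition of Kim et al. has no prescribed radius, and requiring coverage only within a known radius is a different problem. Finally, the constants are not tuned for practical use.

## References

- Armstrong, Kolesár and Plagborg-Møller (2022). Robust empirical Bayes confidence intervals. *Econometrica*.
- Bennett, Kallus, Mao, Newey, Syrgkanis and Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
- Brown and Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*
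- Choi (2026). Conformal Bayes under continuous label shift: sensitivity analysis and the limits of exact validity. arXiv:2609.27976.
- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Giné and Nickl (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.
- Kim, Zhang, Zhao and Tian (2024). ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. *ICLR*. arXiv:2401.16410.
- Kim and Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
- Lee, Kim, Jadamba, Choi and Shin (2026). Conformal prediction for molecular properties under label shift. arXiv:2608.17678.
- Lei and Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*.
- Li, Han and Ma (2026). From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.
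- Liu and Guo (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.
- Podkopaev and Ramdas (2021). Distribution-free uncertainty quantification for classification under label shift. *UAI*.
- Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Statist.*
- Robins and van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*
- Sadinle, Lei and Wasserman (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*.
- Severini and Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics*.
- Si, Park, Lee, Dobriban and Bastani (2024). PAC prediction sets under label shift. *ICLR*.
- Tibshirani, Barber, Candès and Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
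- Xie (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.
- Yi, Tang and Wang (2025). Distribution-free prediction sets for regression under target shift. arXiv:2510.10985.

# Supplementary Materials

## A Preliminaries

Positive constants $c,C$ may change between occurrences and never depend on $n$ or $m$. The Huber loss is convex, and
$$
H(z+z')\le2H(z)+2H(z'),\qquad H(\Lambda z)\le\Lambda^2H(z),\qquad \min(|z|,z^2)\le2H(z)\le z^2.\tag{8}
$$

Both $s$ and $s^*$ lie in $[0,\Lambda^3]$. Since $F_y$ is monotone and bounded, Assumption 2 gives $|F_y(s^*+u)-a^*(y)|\le C|u|$ for all $u$. For $0\le z\le\Lambda^3$ and $\zeta\ge0$, it also gives
$$
F_y(s^*+z-\zeta)\ge a^*(y)+cz-C\zeta,\qquad F_y(s^*-z+\zeta)\le a^*(y)-cz+C\zeta.\tag{9}
$$
The second bound extends to right limits of $F_y$.

Let $M=1\{y\notin\widehat{\mathcal C}(x)\}$, $M^*=1\{s<s^*\}$ and $\mathcal E=\mathcal E(\widehat{\mathcal C},P)$. Then $\mathcal E=\mathbb E\iint(M^*-M)q_X$. Multiplying by $s^*=(s^*-s)+s$ gives
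$$
s^*\mathcal E=\mathbb E\iint|M-M^*|\,|s-s^*|\,q_X+\Big(a-\mathbb E\iint MKq\Big).\tag{10}
$$
For a valid procedure, both terms are nonnegative.

Put $d(y)=\int|M-M^*|\,dx$. The set $\{x:|s-s^*|<u\}$ has measure at most $Cu$. Taking $u=d(y)/(2C)$ shows that $\int|M-M^*||s-s^*|\,dx\ge c\,d(y)^2$. Every valid procedure therefore satisfies
$$
\mathbb E\|d\|^2\le C\mathcal E,\qquad \mathbb E\iint(M-M^*)K(q+\delta)\ge-C(\mathcal E+\|\delta\|^2)\tag{11}
$$
for every $\delta\in L^2$. The second inequality uses (10) and $2\int d|\delta|\le\|d\|^2+\|\delta\|^2$.

## B Proof of Theorem 2

If $C_0v>1$, both claims are trivial. Failure of the weight construction causes no miscoverage and adds at most $Cne^{-c\sqrt n}\le Cv$ to the expected length. We therefore condition throughout on source labels for which it succeeds. The constants in Lemmas 1 and 2 do not depend on $C_0$.

**Lemma 1.** *Let $\hat A=\int\hat aq$ and $\mu=a-\mathbb E\hat A$. For every $P\in\mathcal M$,*
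$$0\le\mu\le C\Xi,\qquad \operatorname{Var}\hat A\le Cv+C\sqrt v\,\mu.$$
*If $\Xi\le1$, then $\mathbb E\|\hat g-g\|^2\le C\Xi$.*

*Proof.* We have $\mathbb E\bar\psi=\int gq$ and $\operatorname{Var}\bar\psi\le\Lambda\|\psi\|^2/m$. Hence $\mu=\mathbb E\int(g-\hat g)q$. By (6),
$$|\mathbb E\hat g_l(y)-g(y)|\le b,\qquad \operatorname{Var}\hat g_l(y)\le CR^2/(nh).$$
In Variant 1, $R^2/(nh)=\Delta$ and $0\le\mu\le2b$, and all claims follow.

In Variant 2, put $e=g-f$ and $e_l=\mathbb E\hat g_l-f$. Then $\mathbb E\hat Q=\langle e_1,e_2\rangle$ and
$$e_1e_2\ge e^2-2b|e|-b^2\ge e^2/2-3b^2.$$
It follows that
$$
\mu=\int eq+\Lambda\Big(4b+\frac{\mathbb E\hat Q}b\Big)\ge\Lambda\int\Big(b-|e|+\frac{e^2}{2b}\Big)\ge\frac{\|e\|^2}{4b}.
$$
Also $|\mathbb E\hat Q|\le(\|e\|+b)^2$, so $\mu$ and $|\mathbb E\hat Q|/b$ are at most $C\Xi$.

The covariance kernel $\Sigma_l$ of $\hat g_l$ is bounded by $CR^2/(nh)$ and vanishes between different cells. Its operator norm is thus at most $CR^2/n$, and its squared Hilbert–Schmidt norm is at most $CR^4/(n^2h)$. The choice $h=h_2(R)$ gives $R^4/(n^2h)=\Delta^3$, and hence $R^2/n\le\Delta^{3/2}$. By independence of the folds,
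$$
\operatorname{Var}\hat Q=\langle e_1,\Sigma_2e_1\rangle+\langle e_2,\Sigma_1e_2\rangle+\operatorname{tr}(\Sigma_1\Sigma_2)\le C(\|e\|^2+b^2)\Delta^{3/2}+C\Delta^3.
$$
Thus $\operatorname{Var}(\hat Q/b)\le C\sqrt\Delta\,\mu+C\Delta$. The remaining claims follow from $g-\hat g=e+\Lambda(4b+\hat Q/b)$. ∎

**Lemma 2.** *Fix $y$, condition on $\theta=\tilde a(y)$, and let $X\sim K(\cdot,y)$.*

*(a) For every $P\in\mathcal M$, $\mathbb EM(X,y)\le\theta+C\tau^2$. If $\tau\le\theta\le1-\tau$, then also $\mathbb EM(X,y)\ge\theta-C\tau^2$.*

*(b) Under Assumption 2, $\mathbb E\{|M-M^*||s-s^*|\}\le C\{\zeta(y)^2+H(\theta-a^*(y))+\tau^2\}$.*

*Proof.* Let $U$ be the randomized probability integral transform of $\hat s(X,y)$, using $V$ to break ties. It is uniform on $[0,1]$. Apply the same map to $(X_i,V_i)$ to obtain independent variables $U_i$, with densities $p_i\le\Lambda^2$. Since a map contracts total variation, (6) gives $\|\sum_iw_ip_i-1\|_1\le C\tau^2$. It also gives $\max_i|w_i|+\sum_iw_i^2\le C\tau^2$.

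The sum in Step 3 almost surely equals $G(U)$, where $G(u)=\sum_iw_i1\{U_i\le u\}$. Hoeffding's inequality and the bias bound give
$$
\mathbb E\{G(u)-u\}^4\le C\tau^4\qquad(0\le u\le1).\tag{12}
$$

(a) If $\theta<\tau$, then $M=0$. Otherwise define $\Psi(z)=\mathbb E\min(z,\theta+\tau\xi)$. Then
$$\mathbb EM=\mathbb E\Psi'(G(U)),\qquad |\Psi''(z)|\le\tau^{-1}1\{|z-\theta|\le\tau\}.$$
Moreover $\Psi(0)=0$ and $\Psi(1)\le\theta$, with equality if $\theta\le1-\tau$.

Let $G_i$ be $G$ without its $i$-th term. Telescoping over the jumps of $G$ and taking expectations gives
$$
\Psi(1)=\sum_i\int_0^1\mathbb E\{\Psi(G_i(u)+w_i)-\Psi(G_i(u))\}\,p_i(u)\,du.
$$
Since $G(u)$ equals $G_i(u)$ or $G_i(u)+w_i$, the expression in braces differs from $w_i\Psi'(G(u))$ by at most $w_i^2\tau^{-1}1\{|G(u)-\theta|\le C\tau\}$. Hence
$$
|\Psi(1)-\mathbb EM|\le C\tau^2+C\tau\,\mathbb P\{|G(U)-\theta|\le C\tau\}.
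$$
Applying Markov's inequality to (12) and integrating over $u$ bounds the last probability by $C\tau$.

(b) Write $a^*=a^*(y)$, $\zeta=\zeta(y)$, $z=s(X,y)-s^*$ and $\varrho=\zeta+|\theta-a^*|+\tau$. The variable $U$ lies between $F_y(s-2\zeta)$ and the right limit of $F_y$ at $s+2\zeta$. By (9),
$$U-a^*\ge cz-C\zeta\ \text{ if }z\ge0,\qquad U-a^*\le-c|z|+C\zeta\ \text{ if }z<0.$$

Suppose $M\ne M^*$. If $z\ge0$, then $G(U)\le\theta+\tau$. If $z<0$, then either $G(U)\ge\theta-\tau$ or $U\ge0>\theta-\tau$. In every case,
$$|U-a^*|\le C\varrho+|G(U)-U|,\qquad |z|\le C(|U-a^*|+\varrho).$$
By (12), the expectation in (b) is at most
$$
C\int_0^1(|u-a^*|+\varrho)\,\mathbb P\{|G(u)-u|\ge|u-a^*|-C\varrho\}\,du\le C\varrho^2.
$$
It is also at most $\Lambda^3$, so (8) completes the proof. ∎

**Validity.** Put $A'=\max(\hat A,a/2)$. We have $\int\hat a_+q\le A'+D$ and $(1-2D/a)_+(A'+D)\le A'$. Therefore $\int\tilde aq\le(1-C_0v)A'$.

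Apply $z_+\le(z+u)^2/(4u)$ with $z=\hat A-a/2$ and $u=a/2+\mu$. This gives
$$
\mathbb EA'\le\frac a2+\frac{a^2+\operatorname{Var}\hat A}{2a+4\mu}=a+\frac{\operatorname{Var}\hat A-2a\mu}{2a+4\mu}\le a+Cv.
$$
The last step uses Lemma 1, with $C_0$ large enough that $v\le1/C_0$ forces $C\sqrt v\le2a$. By Lemma 2(a), the miscoverage is at most $(1-C_0v)(a+Cv)+Cv$. This is at most $a$ for large $C_0$.

**Length.** We may assume $\Xi\le1$ and $\tau\le c_1u_0/2$, since $\mathcal E\le1$. Put $\mathcal H=\mathbb E\int H(\hat a-a^*)$. For any $c$, let $z=a^*-c-g$. Then
$$\hat a-a^*=(\hat g-g)+(\mathbb E\bar\psi-\bar\psi)-z+\int zq.$$
Lemma 1, (8) and Jensen's inequality give $\mathcal H\le C\{\int H(z)+v+\Xi\}$.

Since $a^*\ge c_1u_0$, we have $\hat a_-\le CH(\hat a-a^*)$. Hence $\mathbb E(1-\lambda)\le C(\mathcal H+v)$. Pointwise,
$$|\tilde a-a^*|\le|\hat a-a^*|+1-\lambda,\qquad \hat a-\tilde a\le2(1-\lambda)+CH(\hat a-a^*).$$
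It follows that
$$\mathbb E\int H(\tilde a-a^*)\le C(\mathcal H+v),\qquad \mathbb E\int\tilde aq\ge a-\mu-C(\mathcal H+v).$$

For every $\theta\ge0$, we have $\mathbb EM(X,y)\ge\theta-C\tau^2-CH(\theta-a^*)$. If $|\theta-a^*|\le c_1u_0/2$, this follows from Lemma 2(a). Otherwise the right side is negative for large $C$.

The second term of (10) is therefore at most $\mu+C(\mathcal H+v)$. By Lemma 2(b) and $q_X\le\Lambda^2K$, the first is at most $C(\|\zeta\|^2+\mathcal H+v)$. Since $s^*\ge\Lambda^{-3}$, the theorem follows. ∎

## C Proof of Theorem 1

For the upper bound, fix a radius $R$ and let $\psi$ attain (4). Apply Theorem 2 with $\hat s=s$, $f=T^*\psi$, parameter $\max(R,1)$ and the variant with the smaller bandwidth. Since $\Delta_n(1)\le n^{-k/(k+1)}$, optimizing over $R$ gives $\mathcal E^*_{n,m}\le C\Gamma_{n,m}$.

For the lower bound, fix a valid procedure. Let $\mathrm{Hel}^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This quantity is jointly convex, subadditive over products and bounded by the $\chi^2$ divergence. If $\mathbb P'\ll\mathbb P$ and $|Z|\le Z_0$, then
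$$
|\mathbb E'Z-\mathbb EZ|\le\mathbb EZ^2+(1+Z_0)\mathrm{Hel}^2(\mathbb P,\mathbb P').\tag{13}
$$
To see this, write $l-1=2(\sqrt l-1)+(\sqrt l-1)^2$ for the likelihood ratio $l$.

**Lemma 3.** *There are $c_0,h_0\in(0,1)$ and $c,C>0$ such that the following hold whenever $\int\delta=0$ and $|\delta|\le c_0$.*

*(a) $\langle a^*,\delta\rangle\le C(\mathcal E+\|\delta\|^2+m\|S\delta\|^2)$.*

*(b) Suppose $1/h$ is an integer, $h\le h_0$ and $\|S\delta\|\le c_0h^k$. With $\Theta=nh^{2k+1}+n^2h^{4k+1}$,*
$$\langle a^*,\delta\rangle+ch^k\le C(\mathcal E+\|\delta\|^2+\|S\delta\|+\Theta).$$

*Proof of (a).* For small $c_0$, the model $(K,\pi,q+\delta)$ lies in $\mathcal M$. Its data law is within squared Hellinger distance $\Lambda m\|S\delta\|^2$ of the data law $\mathbb P$ under $P$. Put $Z=\iint(M-M^*)K(q+\delta)$. Validity at the new model says that $\langle a^*,\delta\rangle+\mathbb E'Z\le0$. Since $|Z|\le\min(1,\Lambda^2\|d\|)$, (11) and (13) give the claim.

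*Proof of (b).* We perturb $K$ and $q$ with the same random signs, so that the product of the perturbations cancels $S\delta$.

**Step 1: a direction that increases miscoverage.** The indicator $M^*$ is not a.e. a function of $x$ plus a function of $y$. Indeed, an indicator of that form depends on only one variable. Dependence on $y$ alone contradicts $0<a^*<1$. Dependence on $x$ alone, together with $\int s\,dy=1$ and $0<a<1$, would give both $s^*>1$ and $s^*\le1$.

Expanding $M^*$ in the product cosine basis therefore yields a smooth $\gamma^0(x,y)$ with
$$|\gamma^0|\le1,\qquad \int\gamma^0dx=\int\gamma^0dy=0,\qquad \iint M^*\gamma^0>0.$$

**Step 2: the alternatives.** Fix a nonzero $\phi\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most $k$. Scale it so that $q\pm2\|\phi\|_\infty\in[\Lambda^{-1},\Lambda]$, and put $\nu=\int\phi^2$. We choose $c_0$ small after $\phi$, and $h_0$ small after $c_0$.

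Let $I_j=[(j-1)h,jh]$ and $\phi_j(y)=\phi(y/h-j+1)$. Define
$$\gamma_j(x)=-S\delta(x)+c_0h^{k-1}\int_{I_j}\gamma^0(x,y)\,dy,\qquad b_j=\int\phi_j(q+\delta).$$
Then
$$\int\gamma_j=0,\qquad h\sum_j\gamma_j=-S\delta,\qquad \|\gamma_j\|\le2c_0h^k,\qquad |\gamma_j|\le(\Lambda+1)c_0.$$
Also $|b_j|\le Ch$. The cell averages $\bar q_h$ converge to $q$ in $L^1$, so
$$\sum_j|b_j|\le\|\phi\|_\infty(\|q-\bar q_h\|_1+c_0)\le\nu/2.$$

For signs $\sigma\in\{\pm1\}^{1/h}$, set
$$
r_\sigma=-\frac{\sum_j\sigma_j(S\phi_j+b_j\gamma_j/\nu)}{\nu+\sum_j\sigma_jb_j},\qquad q_\sigma=q+\delta+\sum_j\sigma_j\phi_j,
$$
$$
K_\sigma=K+\sum_j\sigma_j\phi_j(y)\{\gamma_j(x)/\nu+r_\sigma(x)\}.
$$
Both $q_\sigma$ and $K_\sigma(\cdot,y)$ integrate to one. The definition of $r_\sigma$ gives
$$
\int K_\sigma q_\sigma\,dy=q_X+S\delta+\sum_j\sigma_jS\phi_j+\sum_j(\sigma_jb_j+\nu h)(\gamma_j/\nu+r_\sigma)=q_X.
$$
Thus the unlabeled sample has the same law under every alternative as under $P$.

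The vanishing moments of $\phi$ and the uniform continuity of $\partial_y^kK$ give $\max_j\|S\phi_j\|_\infty=o(h^{k+1})$. Write $\operatorname{av}$ for the average over $\sigma$. Using orthogonality of the signs for the last bound, we get
$$
|r_\sigma|\le Cc_0,\qquad \|r_\sigma\|\le Cc_0h^k,\qquad \operatorname{av}\|r_\sigma\|^2\le Ch^{2k+1},\tag{14}
$$
with $C$ independent of $c_0$. Hence $|K_\sigma-K|$ and $\|\partial_y^k(K_\sigma-K)(\cdot,y)\|$ are at most $Cc_0$. By Assumption 1, $(K_\sigma,\pi,q_\sigma)\in\mathcal M$.

**Step 3: the mixture is close to $\mathbb P$, even given one sign.** Let $\mathbb P^{j\pm}$ be the data law averaged over all $\sigma$ with $\sigma_j=\pm1$. We claim that
$$
\mathrm{Hel}^2(\mathbb P,\mathbb P^{j\pm})\le C\Theta.\tag{15}
$$
We may assume $\Theta\le1$. Let $\tilde{\mathbb P}^{j\pm}$ be the same mixture with $r_\sigma$ deleted from the source law, keeping the target law $q_X$. Convexity and (14) give
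$$\mathrm{Hel}^2(\mathbb P^{j\pm},\tilde{\mathbb P}^{j\pm})\le Cnh^{2k+1}.$$

Put $u_l=\nu^{-2}\iint\pi\phi_l^2\gamma_l^2/K\le Ch^{2k+1}$. For independent uniform $\sigma,\sigma'$ with their $j$-th signs fixed and equal,
$$
1+\chi^2(\tilde{\mathbb P}^{j\pm}\,\|\,\mathbb P)=\mathbb E\Big(1+\sum_l\sigma_l\sigma_l'u_l\Big)^n\le e^{nu_j}\prod_{l\ne j}\cosh(nu_l)\le e^{C\Theta}.
$$
The triangle inequality proves (15). By convexity, the same bound holds for the full mixture $\bar{\mathbb P}$.

**Step 4: the oracle's miscoverage under the alternatives.** Averaging over the signs and using (14),
$$
\operatorname{av}\iint M^*K_\sigma q_\sigma=a+\langle a^*,\delta\rangle+\nu^{-1}\sum_j\iint M^*\phi_j^2\gamma_j+O(h^{k+1/2}).
$$
As $h\to0$, the bounded periodic function $\nu^{-1}\sum_j\phi_j^2$ tends weakly to $1$, and the cell averages of $\gamma^0$ tend uniformly to $\gamma^0$. For small $h_0$, therefore,
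$$
\operatorname{av}\iint M^*K_\sigma q_\sigma\ge a+\langle a^*,\delta\rangle+ch^k-C\|S\delta\|.\tag{16}
$$

**Step 5: the cost of correcting it.** Write $K_\sigma q_\sigma=Kq_\sigma+(K_\sigma-K)q_\sigma$, and define
$$Z_{j\pm}=h^{-1}\int_{I_j}\int(M-M^*)K(q+\delta\pm\phi_j)\,dx\,dy.$$
We have $|Z_{j\pm}|\le\Lambda^2$ and $h\sum_jZ_{j\pm}^2\le\Lambda^4\|d\|^2$. By (13), (15) and (11),
$$
\begin{aligned}
\operatorname{av}\mathbb E_\sigma\iint(M-M^*)Kq_\sigma&=\frac h2\sum_{j,\pm}\mathbb E^{j\pm}Z_{j\pm}\\
&\ge\mathbb E\iint(M-M^*)K(q+\delta)-C(\mathcal E+\Theta)\\
&\ge-C(\mathcal E+\|\delta\|^2+\Theta).
\end{aligned}\tag{17}
$$

Next, $|K_\sigma-K|\le C(|S\delta|+h^k+|r_\sigma|)$. Hence
$$
\Big|\operatorname{av}\mathbb E_\sigma\iint(M-M^*)(K_\sigma-K)q_\sigma\Big|\le C\big(\|S\delta\|+h^k\,\bar{\mathbb E}\|d\|+h^{k+1/2}\big).\tag{18}
$$
Here $h^k\|d\|\le h^{2k}+\|d\|^2$. Applying (13) to $\|d\|^2\le1$ gives $\bar{\mathbb E}\|d\|^2\le C(\mathcal E+\Theta)$.

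Validity requires $\operatorname{av}\mathbb E_\sigma\iint MK_\sigma q_\sigma\le a$. Combine this with (16)–(18), and decrease $h_0$ to absorb $h^{2k}$ and $h^{k+1/2}$ into $ch^k$. ∎

**The first term of (5).** In Lemma 3(b), take $\delta=0$ and $1/h=\lceil n^{1/(k+1)}/\varepsilon\rceil$. Since $k\ge1$, we have $\Theta\le2\varepsilon h^k$. A small fixed $\varepsilon$ gives
$$
\mathcal E\ge cn^{-k/(k+1)}.\tag{19}
$$

**The second term of (5).** This term vanishes if $\mathcal A(0)=0$. Otherwise, since $\mathcal A$ is continuous and nonincreasing, there is $R>0$ with
$$\Gamma_*:=\mathcal A(R)=R^2/m+\Delta_n(R)\le1.$$
The infimum in (5) is at most $2\Gamma_*$, so it suffices to prove $\Gamma_*\le C\mathcal E$.

Let $(c,\psi)$ attain (4), and put $\delta_0=H'(a^*-c-T^*\psi)$. The first-order conditions give $\int\delta_0=0$ and $\langle S\delta_0,\psi\rangle=R\|S\delta_0\|$. Since $H(z)=zH'(z)-H'(z)^2/2$,
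$$\langle a^*,\delta_0\rangle=\Gamma_*+\|\delta_0\|^2/2+R\|S\delta_0\|.$$
The function $\delta_1=\Gamma_*\delta_0/\langle a^*,\delta_0\rangle$ therefore satisfies
$$|\delta_1|\le1,\qquad \langle a^*,\delta_1\rangle=\Gamma_*,\qquad \|\delta_1\|^2\le2\Gamma_*,\qquad \|S\delta_1\|\le\Gamma_*/R.$$
We apply Lemma 3 to $\delta=\varepsilon\delta_1$ for small $\varepsilon$.

*Case 1: $R^2/m\ge\Gamma_*/2$.* Then $m\|S\delta_1\|^2\le2\Gamma_*$. Part (a) gives $\varepsilon\Gamma_*\le C\mathcal E+C\varepsilon^2\Gamma_*$.

*Case 2: $\Delta_n(R)\ge\Gamma_*/2$.* Put $h_*=\min\{h_1(R),h_2(R)\}$. Then $\|S\delta_1\|\le2h_*^k$. Both $nh_*^{2k+1}$ and $n^2h_*^{4k+1}$ are at most $Rh_*^k\le\Gamma_*$, so in particular $h_*\le1$.

Choose $h$, with $1/h$ an integer, between $(2\varepsilon/c_0)^{1/k}h_*$ and twice that number. For small $\varepsilon$, part (b) applies and $\Theta\le C\varepsilon^2\Gamma_*$. By (19),
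$$\|S\delta\|\le h^k\le n^{-k/(k+1)}+nh^{2k+1}\le C\mathcal E+\Theta.$$
Again $\varepsilon\Gamma_*\le C\mathcal E+C\varepsilon^2\Gamma_*$.

In both cases $C$ is independent of $\varepsilon$, so a small fixed $\varepsilon$ proves the theorem. ∎

**Proof of Remark 3.** Repeat Steps 2–5 with $\delta=0$ and $\gamma_j=c_0h^{-1}\int_{I_j}\gamma^0dy$. The alternatives now satisfy (2) for some $L$ depending on $h$. Both $\operatorname{av}\|r_\sigma\|^2$ and $u_l$ are $O(h)$, so the distances in (15) vanish as $h\to0$ with $n$ fixed. The gain in (16) becomes a positive constant, and (18) is at most $C\sqrt{\mathcal E}+o(1)$. In the limit, $c\le C(\mathcal E+\sqrt{\mathcal E})$. ∎

## D Rates and Estimated Pilots

**Proof of Corollary 1.** We first check the sufficient condition for (7). Keep the singular components of $a^*$ with singular value at least $u$. The source condition gives a residual of norm $O(u^\beta)$ and $\|\psi\|=O(u^{\beta-1})$, which implies (7).

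Now write $R=u^{\beta-1}$, so that the right side of (7) is $Bu^{2\beta}$. The three costs equal $u^{2\beta}$ at the following points:

| Cost | Balancing value of $u$ |
|---|---|
| $R^2/m$ | $m^{-1/2}$ |
| $Rh_1(R)^k$ | $n^{-k/(2k+1+\beta)}$ |
| $Rh_2(R)^k$ | $n^{-2k/(4k+1+(2k+1)\beta)}$ |

Each cost increases with $R$, and $\Delta_n$ is the smaller of the last two. The third value is smaller than the second exactly when $(2k-1)\beta<1$. Since $\kappa(\beta)\le k/(k+1)$, the first two claims follow from Theorem 1.

For the last claim, $\mathcal A$ vanishes for large $R$ and is bounded below near $R=0$. The infimum in (5) thus lies between $c/m$ and $C(m^{-1}+n^{-k/(k+1)})$. ∎

**Proof of Corollary 2.** We may assume that $\epsilon+\epsilon'$ is small. The bounds on the densities allow $\zeta=C(\epsilon+\epsilon'+|\hat q-q|)$. The fitted distribution functions satisfy
$$F_y(u-\zeta)-\epsilon\le\hat F_y(u)\le F_y(u+\zeta)+\epsilon.$$
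Integrating (9) against $\hat q$ gives $|\hat s^*-s^*|\le C(\epsilon+\epsilon')$, and hence $|\hat a^*-a^*|\le C\zeta$.

On the ball of radius $R'$, the fitted and true values of $T^*\psi$ differ by at most $R\epsilon$. Applying (8) twice bounds the true Huber loss of the fitted minimizer by
$$C\{\mathcal A(R')+\|\zeta\|^2+R^2\epsilon^2\}.$$
In Variant 2, $\epsilon\le h^k$ gives $\Xi\le2\Delta$. Theorem 2 completes the proof. ∎

**Proof of Theorem 3.** The lower bound follows from Corollary 1 and Proposition 2(a).

For the upper bound, reserve half of each sample for fitting. We use the following standard fact. A density in a $C^j$ ball on a $d$-dimensional cube can be estimated from $N$ points with uniform error $C(\log N/N)^{j/(2j+d)}$, with probability at least $1-C/N$ (projection estimators and Bernstein's inequality; see Giné and Nickl, 2016, Chapter 5).

Both $K\pi$ and $q_X$ lie in such balls. Fix a small $\iota>0$ and take $j$ large. From a countable subset of $\mathcal P(\beta,j)$ that is uniformly dense in $(K\pi,q_X)$, select a model within twice the error bounds of both estimates. Return $[0,1]$ if there is none. Outside an event of probability $C/(n\wedge m)$, the selected model satisfies
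$$\|\hat K\hat\pi-K\pi\|_\infty\le Cn^{-1/2+\iota},\qquad \|\hat q_X-q_X\|_\infty\le Cm^{-1/2+\iota}.$$
In particular, $\epsilon\le Cn^{-1/2+\iota}$.

Put $\bar\epsilon=(n\wedge m)^{-1/2+\iota}$, $A=T^*T$ and $\rho=\omega-1$. The operator $A$ and the function $A\rho=T^*\{q_X/p_s(x)-1\}$ depend in a Lipschitz way on $(K\pi,q_X)$. Hence, in $L^2$,
$$\rho-\hat\rho=A^j(w-\hat w)+O(\bar\epsilon),\qquad A(\rho-\hat\rho)=O(\bar\epsilon).$$
The spectral inequality $\|A^jz\|\le\|A^{j+1}z\|^{j/(j+1)}\|z\|^{1/(j+1)}$ in $L^2(\pi)$ now gives $\epsilon'\le C\bar\epsilon^{\,j/(j+1)}$.

Write $\kappa=\kappa(\beta)$, and take $R=n^{\kappa(1-\beta)/(2\beta)}$ and $R'=\min(R,m^{(1-\beta)/2})$. Use Variant 2 if $\beta<1/(2k-1)$, and Variant 1 otherwise. The first four terms in Corollary 2 are $O(m^{-\beta}+n^{-\kappa})$. For small $\iota$ and large $j$, so are the last two, because $\beta<1$ and $R^2n^{\kappa}=n^{\kappa/\beta}$ with $\kappa<\beta$.

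In Variant 2, $h^k\asymp n^{-\kappa(1+\beta)/(2\beta)}$, and $\kappa(1+\beta)/(2\beta)<1/2$. Thus $\epsilon\le h^k$ for small $\iota$ and large $n$, as required. Bounded $n$ is absorbed into the constant. Validity holds conditionally on every fit. ∎

## E Proofs of the Propositions

**Proof of Proposition 1.** For fixed $n$ and $m$, miscoverage is continuous in $(K\pi,Kq)\in L^1\times L^1$. It suffices to show that ReTaSA-regular models are dense in $\mathcal M$.

Mix $K,\pi,q$ slightly with the constant $1$ to make (2) strict, and smooth $\pi$ and $q$ by periodic convolution. Replace $K$ by its Fejér mean of degree $N$ in $x$, which preserves (2). Then add
$$\varepsilon\sum_{i\ge1}e^{-i}y^i\cos2\pi(N+i)x_1$$
for small $\varepsilon$. The resulting $K$ is jointly $C^k$. If a finite signed measure $\nu$ has $\int K\,d\nu(y)=0$, its moments all vanish, so $\nu=0$. In particular, $T$ is injective.

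The operator $A=T^*T$ maps $L^2$ boundedly into $C[0,1]$, and its range is uniformly dense. To see this, suppose $\nu$ annihilates the range, and put $u=\int K\,d\nu(y)$. Then $\int u(x)K(x,y)/p_s(x)\,dx=0$ for all $y$. Integrating against $\nu$ gives $u=0$, so $\nu=0$.

Finite combinations of eigenfunctions of $A$ are therefore uniformly dense in $C[0,1]$. Approximate $\omega$ by one, and adjust its constant term to give source mean one. The resulting model is ReTaSA-regular and lies in $\mathcal M$. ∎

**Proof of Proposition 2.** Choose $\vartheta$ so that Assumption 1 holds at $\varepsilon=0$. It then holds for small $\varepsilon$. All Fourier multipliers of $S$ are nonzero, so $T$ is injective. The model is ReTaSA-regular because the densities are $C^k$ and $\omega\equiv1$.

Regard $x_1$ and $y$ as points of the circle, and put
$$\Phi(y,w)=\int K(x,y)\,1\{K(x,y)/q_X(x)<w\}\,dx.$$
At $\varepsilon=0$, there is $w_0\in(1-\vartheta,1+\vartheta)$ with $\Phi(\cdot,w_0)\equiv a$. The function $x_1\mapsto K/q_X$ then crosses each level near $w_0$ exactly twice, transversally.

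As $\varepsilon\to0$, $K/q_X$ converges in $C^{\ell+1}$ on the torus, uniformly over the admissible sequences $(\lambda_i)$. Fix a small $\varepsilon$. By the implicit function theorem, for $w$ near $w_0$ the function $\Phi$ has bounded derivatives up to order $\ell+1$, and $\partial_w\Phi\ge c$. These bounds and those below are uniform in $(\lambda_i)$. Since $F_y(u)=\Phi(y,u/q(y))$, Assumption 2 holds with $s^*$ near $w_0$, and
$$a^*(y)=\Phi(y,s^*/q(y))\in C^{\ell+1}[0,1].$$

The derivatives of $B_\ell$ of order at most $\ell-2$ agree at $0$ and $1$, while those of order $\ell-1$ differ. By the chain rule the same is true of $a^*$, with a difference bounded away from zero. Integrating by parts $\ell+1$ times shows that the $i$-th Fourier coefficient of $a^*$ has modulus $\asymp|i|^{-\ell}$ for large $|i|$.

Let $\delta$ be the projection of $a^*$ onto the frequencies $J<|i|\le2J$. For large $J$,
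$$|\delta|\le1,\qquad \|\delta\|^2\asymp J^{1-2\ell},\qquad \|S\delta\|\le\lambda_J\|\delta\|.$$
Since $H(z)\ge z\delta-\delta^2/2$, we have $\mathcal A(R)\ge\|\delta\|^2/2-R\|S\delta\|$. Therefore
$$
\mathcal A(R)\ge cJ^{1-2\ell}\qquad\text{whenever }R\lambda_J\le cJ^{1/2-\ell}.\tag{20}
$$

(a) Take $\lambda_i=i^{-(\ell-1/2)/\beta}$, with $\ell\ge j$ large enough that $(\ell-1/2)/\beta\ge\ell+3$. Solving (3) on the frequencies $|i|\le J$ leaves a squared residual $O(J^{1-2\ell})$ and uses $\|\psi\|=O(J^{1/2-\ell}/\lambda_J)$. Together with (20), this gives $\mathcal A(R)\asymp R^{-2\beta/(1-\beta)}$ for $R\ge1$.

(b) Choose integers $J_n\to\infty$ so slowly that $J_n^{1-2\ell}/t_n\to\infty$. Each value of $J_n$ occurs finitely often. We can therefore choose $(\lambda_i)$ decreasing so fast that $n\lambda_{J_n}\le cJ_n^{1/2-\ell}$ for all large $n$. Since $\Delta_n(R)\ge1$ for $R\ge n$, (20) gives
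$$\Gamma_{n,m}\ge\min\{1,\mathcal A(n)\}\ge cJ_n^{1-2\ell}$$
for all large $n$ and every $m$. Theorem 1 completes the proof. ∎
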